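\documentclass[10pt]{article}

\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{informal}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Deterministic Compression of Prior-Free Interactive Protocols\\ under a Rate Promise: $3j$ Rounds Suffice and Can Be Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Padda and Touchette [arXiv:2507.13464] showed that many parallel executions of a $j$-round protocol can be compressed to their information cost, with no prior on the inputs, by a randomized simulation with $j+1$ rounds. We show that this round preservation depends on the randomness. We consider deterministic protocols on finite alphabets. A deterministic simulation needs some promise, and we assume that the players know upper bounds $h_1,\dots,h_j$ on the empirical conditional entropies of the messages, but not the joint type of their inputs. Under this promise, $3j$ rounds always suffice to reach the rate $h_1+\dots+h_j$ deterministically, and for some protocols $3j-1$ rounds do not. More generally, we determine for all $j$ and $r$ the factor by which an $r$-round deterministic simulation must exceed this rate, in the worst case over protocols. It is unbounded for $r\le j$, equals $2$ for $r=j+1$, and is still $1+1/j$ for $r=3j-1$. In contrast, if a small constant error and excess rate are allowed, then $j$ rounds and a constant number of coin flips are enough.

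\section{Introduction}
\subsection{Motivation and Prior Work}
\subsubsection{One-way communication}

\paragraph{Side information}
Suppose that Alice holds $x^n$, Bob holds $y^n$, and Bob has to learn $x^n$. For i.i.d.\ inputs, one message of about $nH(X|Y)$ bits achieves vanishing error \cite{SW}. The prior can be dropped if the players know a bound $h$ on the empirical conditional entropy of $x^n$ given $y^n$. Bob then has about $2^{nh}$ candidates for $x^n$, and a random hash of slightly more than $nh$ bits is likely to single out the right one.

\paragraph{Zero-error transmission}
A fixed hash function may confuse two of Bob's candidates, and interaction then becomes useful. Orlitsky showed that, for zero-error transmission, one message can cost exponentially more than the optimum, while two messages are within a factor of about four \cite{Or1} and can lose a factor close to two \cite{Or2}. Three messages are asymptotically optimal for balanced sources \cite{Or3}, though not for all sources \cite{ZX}. Amortized versions are studied in Refs.~\cite{NOS,FKNN}, and deterministic coding under a promise on the Hamming distance in Refs.~\cite{OV,CR}.

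We use two hashing schemes from this line of work. In the \emph{fast} scheme, Bob names a hash function that is injective on his candidates, and Alice sends its value using about $2nh$ bits. In the \emph{slow} scheme, Alice sends a hash of about $nh$ bits, Bob asks a short question that separates the remaining candidates, and Alice answers it.

\subsubsection{Interactive communication}

\paragraph{Compression and rounds}
Amortized randomized communication equals information cost, both with a prior \cite{BR} and without one \cite{Br}. The simulations behind these results use many more rounds than the original protocol. Ref.~\cite{BRWY} gives a compression scheme that turns $j$ rounds into $7j$. Padda and Touchette brought the overhead in the asymptotic prior-free setting down to a single round, and their result has since been extended to quantum protocols with classical inputs \cite{DDPT}.

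\begin{informal}[Informal form of Theorem 6 of \cite{PT}]
For a $j$-round protocol $\pi$, there is a randomized $(j+1)$-round simulation of $n$ executions of $\pi$ that, on every input of joint type $t$, succeeds with high probability using $nIC_t(\pi)+o(n)$ bits.
\end{informal}

\paragraph{Removing the randomness}
The second aim of Ref.~\cite{PT} is to bound the randomness used. When $\pi$ is deterministic, the transcript itself requires none, and the simulation needs coins only to sample coordinates and to choose hash functions. We ask whether these coins can be removed as well.

They cannot be removed without a promise. If $\pi$ simply sends $x$ to Bob, then a deterministic simulation that is always correct gives distinct transcripts to the pairs $(x^n,x^n)$. One of these pairs therefore costs $n\log|\mathcal X|$ bits, although its information cost is zero. We remove this obstacle by telling the players a bound $h_i$ on the empirical conditional entropy of the $i$th message, given the receiver's input and the earlier messages. We call this a \emph{rate promise}. Under it, the theorem above gives the rate $|\h|=h_1+\dots+h_j$ in $j+1$ rounds.

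Applying the slow scheme to each message gives the same rate deterministically, in $3j$ rounds. It is plausible that the extra rounds could be shared between messages. A player who is left with two candidates might reply to both, or go ahead on the coordinates where they agree, or keep different groups of coordinates at different stages of $\pi$. The zero-error results above concern a single transmission and do not exclude such strategies. We know of no earlier work that determines this cost for $j\ge2$.

\subsection{Summary of Results}
We prove that the extra rounds cannot be shared. In the worst case over protocols, the best use of any number of rounds is to apply the slow scheme to some messages and the fast scheme to the others. The lower bounds are the main contribution. The upper bounds follow from the known schemes.

\subsubsection{Techniques}

\paragraph{List chasing}
Our hard protocol is a variant of pointer chasing \cite{NW} in which the receiver of each pointer holds a list of about $q$ candidates for it. Every candidate leads to independent data for the next stage.

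\paragraph{An adversary that forks}
We build a bad input one message at a time. Roughly, once $2\log q$ bits have been spent on a pointer, the adversary reveals it. If between $\log q$ and $2\log q$ bits have been spent, it \emph{forks}: it finds two values that are consistent with the message, places both in the receiver's list, and chooses between them only after the reply. A potential function shows that a fork costs the players either two rounds or another $\log q$ bits on that coordinate.

\paragraph{Borrowed tools}
To assign the bits of a message to coordinates, we use a multi-level version of the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{GPW}. To place values in lists, we use a weighted form of one step of the spread lemma \cite{ALWZ,FKNP}, proved by the planting argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}. These two tools were combined for lifting theorems in Ref.~\cite{LMMPZ}. We keep the lists uniform by the averaging step of round elimination \cite{MNSW}, together with Marton's inequality \cite{Ma}.

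\subsubsection{Results}

\begin{informal}[Informal summary of Theorem~\ref{thm:main}]
Let $\rho(j,r)$ be the supremum, over deterministic $j$-round protocols and rate promises $\h$, of the best rate of an $r$-round deterministic simulation divided by $|\h|$. Then, for integers $s$,
\begin{equation}\label{eq:rho}
\rho(j,r)=
\begin{cases}
\infty & \text{if } r\le j,\\
2-s/j & \text{if } r=j+2s+1,\quad 0\le s\le j-1,\\
2-s/(j-1) & \text{if } r=j+2s+2,\quad 0\le s\le j-2,\\
1 & \text{if } r\ge 3j.
\end{cases}
\end{equation}
\end{informal}

For example, when $j=3$ the factors for $r=4,\dots,9$ are $2,2,\frac53,\frac32,\frac43,1$. The lower bounds hold for every $n$, on large alphabets that do not depend on $n$. By fixing the coins, they also apply to zero-error randomized simulations whose cost is measured in the worst case. Very little randomness is needed to escape them once error is allowed.

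\begin{informal}[Informal summary of Theorem~\ref{thm:coins}]
Under a rate promise, a deterministic $j$-round protocol can be simulated in $j$ rounds, with any fixed positive error and excess rate, using a number of random bits that does not depend on $n$.
\end{informal}

Section~\ref{sec:prelim} gives the definitions and two coupling lemmas, and Section~\ref{sec:upper} gives the simulations. We construct the adversary in Section~\ref{sec:adv} and derive the lower bounds in Section~\ref{sec:lower}. The remaining proofs are in Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are in base $2$ unless a base is shown, and all random variables take finitely many values. We write $[N]=\{1,\dots,N\}$, $u_J$ for the restriction of a vector $u$ to the indices in $J$, and $d_H$ for Hamming distance.

\subsection{Types and information cost}

A \emph{deterministic $j$-round protocol} $\pi$ on finite alphabets $\mathcal X,\mathcal Y$ produces messages $m_i$ in finite sets $\mathcal M_i$. For odd $i$, Alice sends $m_i$ as a function of $(x,m_{<i})$. For even $i$, Bob sends $m_i$ as a function of $(y,m_{<i})$. We call the rounds of $\pi$ \emph{stages}, to distinguish them from the rounds of a simulation. For $(X,Y)\sim t$, let
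\[
H_i(t)=H(M_i|Y,M_{<i})_t\ \text{ for odd } i,\qquad H_i(t)=H(M_i|X,M_{<i})_t\ \text{ for even } i.
\]
By the chain rule, the information cost $IC_t(\pi)=I(M_{\le j};X|Y)_t+I(M_{\le j};Y|X)_t$ equals $\sum_iH_i(t)$. The \emph{joint type} of $(x^n,y^n)$ is the distribution of $(x_k,y_k)$ for a uniform coordinate $k\in[n]$. Running $\pi$ on each coordinate gives the sequences $m_1^n,\dots,m_j^n$.

\begin{definition}[Rate promise]
Let $\h=(h_1,\dots,h_j)$ be nonnegative, and let $|\h|=\sum_ih_i$. An input $(x^n,y^n)$ of joint type $t$ satisfies the promise $\h$ if $H_i(t)\le h_i$ for every $i$.
\end{definition}

\subsection{Deterministic simulations}

\begin{definition}[Simulation]
An $r$-round deterministic simulation of $(\pi,\h)$ is a deterministic protocol on $\mathcal X^n\times\mathcal Y^n$ with $r$ alternating messages, after which both players output $m_1^n,\dots,m_j^n$ whenever the promise holds. Either player may be designated to start. Each message lies in a prefix-free set determined by the earlier messages, which may consist of the empty string alone. The cost $CC$ is the largest total length of a transcript.
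\end{definition}

Measuring the cost only on inputs that satisfy the promise gives the same notion, since the branches that no such input uses can be pruned.

\begin{definition}[Worst-case factor]
Let $D_r(\pi,\h)=\limsup_{n}\frac1n\min CC$, where the minimum is over $r$-round deterministic simulations and is $\infty$ if there are none. Let
\[
\rho(j,r)=\sup_{\pi,\h}\ D_r(\pi,\h)/|\h|,
\]
where $\pi$ ranges over deterministic $j$-round protocols on all finite alphabets, and $|\h|>0$.
\end{definition}

\subsection{Coupling inequalities}

\begin{lemma}[Marton's inequality \cite{Ma}]\label{lem:marton}
Let $\mu$ be a product distribution on a product of $n'$ finite sets, and let $\nu$ be any distribution on the same set. They have a coupling in which the expected Hamming distance is at most $\sqrt{\frac{n'\ln2}{2}D(\nu\|\mu)}$.
\end{lemma}

The next lemma says that a short message leaves a typical one of many independent blocks nearly uniform.

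\begin{lemma}[Refreshing]\label{lem:refresh}
Let $\Omega$ be a product of at most $2n$ finite sets. Let $T^1,\dots,T^B$ be uniform on $\Omega$, and independent of each other and of $U$. Let $C$ be any random variable. On an extension of the probability space there are $\widetilde T^1,\dots,\widetilde T^B$, each uniform on $\Omega$ and independent of $(U,C)$, such that
\[
\frac1B\sum_{a=1}^B\E\, d_H(T^a,\widetilde T^a)\le\sqrt{nH(C)/B}.
\]
\end{lemma}

The last lemma says that a well-spread random vector can be found, up to a few entries, inside uniformly random lists.

\begin{lemma}[Planting]\label{lem:plant}
Let a random variable $\omega$ determine a vector $A\in[N]^I$ and a number $\lambda>0$, with
\begin{equation}\label{eq:plant}
\E\big[\lambda\,\ind\{A_J=a\}\big]\le(q/N)^{|J|}\qquad\text{for all } J\subseteq I,\ a\in[N]^J.
\end{equation}
Let $B\ge2$ and let $R\ge qB$ be an integer. There is a joint distribution of $\omega$, a uniform array $W\in[N]^{I\times[R]}$, and pointers $S\in[R]^I$, in which $\omega$ keeps its distribution and
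\[
\E\,\big|\{v\in I:W_{v,S_v}\ne A_v\}\big|\le\frac{|I|+\E\log(1/\lambda)}{\log B}.
\]
\end{lemma}

Lemmas~\ref{lem:refresh} and~\ref{lem:plant} are proved in Appendix~\ref{app}.

\section{Compression under a Rate Promise}\label{sec:upper}

In stage $i$, the receiver's \emph{candidate set} consists of the sequences in $\mathcal M_i^n$ whose empirical conditional entropy, given the receiver's input and $m^n_{<i}$, is at most $h_i$. Under the promise it contains $m_i^n$. Counting conditional types \cite{CK} bounds its size by an integer $K_i=2^{nh_i+O(\log n)}$. There are $2^{O(n)}$ possible candidate sets. In this section, constants depend on $\pi$ and $\h$.

\subsection{Deterministic protocols with between $j+1$ and $3j$ rounds}

\begin{lemma}[Hashing]\label{lem:hash}
Let $\mathcal F$ be a family of fewer than $2^a$ subsets of a finite set $\Omega$, each of size at most $K$, where $a$ and $K$ are positive integers.
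\begin{enumerate}
\item[(a)] There are $a$ functions $\Omega\to[K^2]$ such that every member of $\mathcal F$ is mapped injectively by one of them.
\item[(b)] There is a function $\Omega\to[K]$ each of whose fibres meets each member of $\mathcal F$ in at most $a+\lceil\log K\rceil$ points.
\end{enumerate}
\end{lemma}

This lemma is standard, and we recall its proof in Appendix~\ref{app}.

\begin{theorem}\label{thm:upper}
Let $\pi$ be a deterministic $j$-round protocol, $\h$ a rate promise, and $G\subseteq[j]$. There is a deterministic simulation of $(\pi,\h)$ with the following properties:
\begin{itemize}
\item It has $j+2|G|$ rounds if $1\in G$, and $j+2|G|+1$ rounds otherwise;
\item Its cost is at most $n\big(2|\h|-\sum_{i\in G}h_i\big)+O(\log n)$.
\end{itemize}
\end{theorem}
\begin{proof}
The players treat the stages in order. For $i\in G$ they use the slow scheme:
\begin{enumerate}
\item The sender applies the function of Lemma~\ref{lem:hash}(b) to $m_i^n$ and sends the result, using $nh_i+O(\log n)$ bits. The receiver is left with a set of $O(n)$ candidates, and there are $2^{O(n)}$ possible such sets.
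\item The receiver names a function from Lemma~\ref{lem:hash}(a) that is injective on this set, using $O(\log n)$ bits.
\item The sender sends its value at $m_i^n$, using $O(\log n)$ bits.
\end{enumerate}
For $i\notin G$ they use the fast scheme. The receiver names a function from Lemma~\ref{lem:hash}(a) that is injective on the whole candidate set, and the sender sends its value. This takes $2nh_i+O(\log n)$ bits. If $i\ge2$, the receiver sent the last message of stage $i-1$ and already knew $m^n_{<i}$ at that point, so the name can be appended to that message. A fast stage therefore takes one round if $i\ge2$, and two rounds if $i=1$.
\end{proof}

\subsection{$j$-round protocol with a constant number of random bits}

\begin{theorem}\label{thm:coins}
Let $\pi$ be a deterministic $j$-round protocol, $\h$ a rate promise, and $\epsilon,\delta>0$. For all large $n$ there is a $j$-round protocol with the following properties:
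\begin{itemize}
\item Alice uses a number of private random bits that does not depend on $n$, and there is no other randomness;
\item The cost is at most $n(|\h|+j\delta)+O(\log n)$;
\item On each input that satisfies the promise, both players output $m^n_{\le j}$ with probability at least $1-\epsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
We use Newman's argument \cite{Ne}, as Ref.~\cite{PT} does. Suppose that the sender of stage $i$ sends $f_i(m_i^n)$, where $f_i$ is a uniformly random function with $\lceil K_i2^{n\delta}\rceil$ values. A fixed input that satisfies the promise is decoded wrongly with probability at most $j2^{-n\delta}$.

Fix an integer $a>\delta^{-1}\log(|\mathcal X||\mathcal Y|)$ and a power of two $a'\ge a/\epsilon$, and draw $a'$ independent tuples $(f_1,\dots,f_j)$. The probability that some such input fails for at least $a$ of them is at most $(|\mathcal X||\mathcal Y|)^n2^{a'}(j2^{-n\delta})^a$, which is less than $1$ for large $n$. Fix tuples for which this does not happen. Alice picks one uniformly and names it in her first message.
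\end{proof}

\section{An Adversary for Deterministic Simulations}\label{sec:adv}

\subsection{The list-chasing protocols}

Fix $j\le r\le3j$ and a constant $\kappa\ge1$. Let $L$ be a large integer, and put
\begin{equation}\label{eq:param}
d=r+j+3,\quad B=2^L,\quad q=2^{L^2},\quad Q=2qB^d,\quad Q_\tau=Q/B^\tau,\quad N=Q^{d+3}.
\end{equation}
From now on, $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ with $j$ and $\kappa$ fixed, uniformly in $n$ and in the simulation. In particular, $o(n)$ means $n$ times a function of $L$ that tends to zero. Note that $\log N=O(L^2)$, and that
\[
h^*:=1+\log Q+L^{-1/2}\log N=(1+o(1))\log q.
\]

Let $\mathcal S_{d+1}$ and $\mathcal R_{d+1}$ be one-point sets, and for $i\le d$ let
\[
\mathcal S_i=[N]\times\mathcal R_{i+1},\qquad \mathcal R_i=([N]\times\mathcal S_{i+1})^Q.
\]
An element of $\mathcal R_i$ is a \emph{list} of $Q$ entries, each made of a \emph{label} in $[N]$ and a \emph{payload} in $\mathcal S_{i+1}$. An element of $\mathcal S_i$ is a label together with a list.

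Take $\mathcal X=\mathcal S_1$ and $\mathcal Y=\mathcal R_1$. In stage $i$, the sender holds an element of $\mathcal S_i$ and the receiver holds an element of $\mathcal R_i$. The sender announces the label and keeps the list. The receiver keeps the payload of the first entry with the announced label, or of the first entry of the list if there is no match. The roles are then reversed. We use two protocols:
\begin{itemize}
\item The protocol $\pi$ runs $j$ of these stages, and has the promise $\h=(h^*,\dots,h^*)$.
\item For $j\ge2$, the protocol $\pi'$ differs only in stage $1$, where $\mathcal S_1=[N']\times\mathcal R_2$ and $\mathcal R_1=([N']\times\mathcal S_2)^B$ with $N'=2^{B^2}$. It has the promise $\h'=(0,h^*,\dots,h^*)$.
\end{itemize}
The data beyond stage $j$ is there only so that the last stage needs no separate treatment.

A \emph{word} is a sequence $p$ of labels, one for each of the first $|p|$ stages. Run one player's rules on an input letter $z$, supplying the labels of $p$ in the stages where that player receives. We say that $z$ \emph{follows} $p$ if every label that the player announces is the one in $p$, and every label supplied occurs in the player's current list. We write $z[p]$ for what the player then holds. If both letters of a coordinate follow a word of length at least $j$, then its first $j$ labels are the transcript on that coordinate.

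An element is \emph{clean} if no list inside it, at any depth, repeats a label. When all labels lie in $[N]$, a uniform element contains at most $Q^d$ lists, so it fails to be clean with probability at most $Q^{d+2}/N=1/Q$.

\paragraph{Normal form}
Fix an $r$-round deterministic simulation with $CC\le\kappa n\log q$. It is a simulation of $(\pi,\h)$ if $r-j$ is odd, and of $(\pi',\h')$ if $r-j$ is even, in which case we assume $j\ge2$. We use only the output $\hat m\in[N]^n$ that the receiver of stage $j$ gives for $m_j^n$.

If that player sends the last message, we delete it and add an empty message at the start. We may thus assume that the sender of stage $j$ sends message $r$. Then Bob starts if $r-j$ is odd, and Alice starts otherwise. We extend the conversation by letting message $r+1$ be $\hat m$, followed by $j$ empty messages. These are not counted in $CC$.

\emph{Time} $\tau\le r+j+1$ is the moment after $\tau$ messages. The player whose turn is next is the \emph{speaker}, and the other is the \emph{listener}.

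\subsection{Views and positions}

For weights $w\in[0,1]^V$ and $\Lambda\ge1$, a random vector $U\in[N]^V$ is \emph{$(w,\Lambda)$-spread} if
\begin{equation}\label{eq:spread}
\Pr[U_J=a]\le\Lambda\prod_{v\in J}\frac{q^{w_v}}{N}\qquad\text{for all } J\subseteq V,\ a\in[N]^J.
\end{equation}
Informally, about $w_v\log q$ bits of $U_v$ may have been revealed. Any subvector of $U$ is also spread.

\begin{definition}[View]
Fix a player and a transcript of $\tau$ messages. A \emph{track} $v$ has a coordinate $k(v)\in[n]$ and a word $p_v$. It is \emph{labelled} if the player is the sender of stage $|p_v|+1$.

A \emph{view} on a family of tracks consists of weights $w_v\in[0,1]$ for the labelled tracks, a number $\Lambda\ge1$, and the following jointly distributed random variables: an input $Z=(Z_1,\dots,Z_n)$ for the player, a set $E\subseteq[n]$ of \emph{spoiled} coordinates, a label $U_v$ for each labelled track, and a list $T_v$ of $Q_\tau$ entries for each track. They must satisfy:
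\begin{enumerate}
\item[(V1)] The player's messages in the transcript are those that the simulation prescribes on input $Z$.
\item[(V2)] If $k(v)\notin E$, then $Z_{k(v)}$ follows $p_v$, the element $Z_{k(v)}[p_v]$ is clean, its label (if any) is $U_v$, and $T_v$ is a subsequence of its list.
\item[(V3)] The entries of the lists $T_v$ are uniform, and independent of each other and of $U$.
\item[(V4)] $U$ is $(w,\Lambda)$-spread.
\end{enumerate}
\end{definition}

Thus $(U,T)$ is an idealized description of the part of the input that still matters, and it is accurate outside $E$.

\begin{definition}[Position]
A \emph{position} at time $\tau$ consists of a transcript of $\tau$ messages and the following.
\begin{itemize}
\item Each coordinate $k$ is \emph{plain} or \emph{forked}, and has two words $p_k^0,p_k^1$ of a common length $\ell_k\le\tau$. They are equal if $k$ is plain, and may differ in the last label if $k$ is forked. The \emph{owner} of $k$ is the sender of stage $\ell_k+1$. The speaker owns every forked coordinate.
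\item The speaker has one view. It has a track $v(k,b)$ with word $p_k^b$ for each $k$ and $b\in\{0,1\}$, where $v(k,0)=v(k,1)$ exactly when $k$ is plain. The tracks of a forked coordinate have weight $0$, and if their words are equal, then $k\in E$ with probability one.
\item The listener has two views with the same weights. View $b$ has one track for each $k$, with word $p_k^b$.
\end{itemize}
The \emph{loss} $e$ of the position is $\E|E|$ in the speaker's view, plus the average of $\E|E|$ over the listener's two views.
\end{definition}

\begin{lemma}[Starting position]\label{lem:start}
There is a random position at a time $\tau_0$ in which all coordinates are plain, all weights are $0$, every view has $\Lambda=1$, and $\E e=O(n/L)$. Moreover:
\begin{itemize}
\item For $\pi$, we have $\tau_0=0$, all words are empty, and Bob is the speaker.
\item For $\pi'$, we have $\tau_0=2$, all words have length $1$, and Alice is the speaker. Every pair of inputs in the supports of the two players' views has $H_1(t)=0$.
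\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Charging a message to the labels}

Let $U\in[N]^V$ be $(w,\Lambda)$-spread with $|V|\le2n$, and let $C$ be jointly distributed with $U$. A \emph{profile} is a function $\sigma$ of $(U,C)$ with values in $\{0,\dots,L+1\}^V$. It takes at most $\Psi:=(L+2)^{2n}$ values. Define
\[
\theta_v(\ell)=\ell/L\ \text{ for } 0\le\ell\le L,\qquad \theta_v(L+1)=2-w_v.
\]
The profile determines the \emph{charges} $\chi_v=\theta_v(\sigma_v)$ and the sets
\[
P=\{v:\sigma_v=L+1\},\qquad F=\{v:\sigma_v=L\}.
\]
The labels in $P$ will be revealed, and those in $F$ will be forked. The \emph{outcome} is
\[
\omega=(\sigma,C,U_P,U_F^0,U_F^1),
\]
where $U_F^0$ and $U_F^1$ are conditionally independent copies of $U_F$ given $(\sigma,C,U_P)$.

\begin{lemma}\label{lem:profile}
There is a profile with the following properties.
\begin{enumerate}
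\item[(a)] $\E\sum_{v\in V}(\chi_v-w_v)\le(H(C)+\log\Lambda)/\log q$.
\item[(b)] Given $(\sigma,C,U_{P\cup F})$, the labels outside $P\cup F$ are $(w',\Lambda')$-spread. Here $w'_v=\chi_v+1/L\le1$, and $\Lambda'$ is a function of the conditioning with $\E\Lambda'\le\Psi$.
\item[(c)] There is a positive function $\lambda$ of $\omega$ with $\E\log(1/\lambda)\le\log\Lambda+2\log\Psi$ such that, given any value of $\sigma$, the vector $A=(U_P,U_F^0,U_F^1)$ satisfies \eqref{eq:plant}.
\end{enumerate}
Properties (b) and (c) also hold for the constant profile with $P=V$.
\end{lemma}
\begin{proof}
For the constant profile take $\Lambda'=1$ and $\lambda=1/\Lambda$. For the main statement, fix a value $(u,c)$ of $(U,C)$ and let
\[
\Delta(J)=\log_q\big(N^{|J|}\Pr[U_J=u_J\mid C=c]\big).
\]
Start from $V_{L+2}=\emptyset$. For $\ell=L+1,L,\dots,1$, let $V_\ell$ be a set $J$ with $V_{\ell+1}\subseteq J\subseteq V$ that maximizes
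\[
\Delta(J)-\sum_{v\in J\setminus V_{\ell+1}}\theta_v(\ell),
\]
with ties broken by a fixed rule. Put $V_0=V$, and set $\sigma_v=\ell$ for $v\in V_\ell\setminus V_{\ell+1}$. Then $P=V_{L+1}$ and $P\cup F=V_L$. Comparing $V_\ell$ with $V_\ell\cup J$ shows that, for $1\le\ell\le L+1$ and $J$ disjoint from $V_\ell$,
\begin{equation}\label{eq:max}
\Pr[U_J=u_J\mid C=c,\ U_{V_\ell}=u_{V_\ell}]\le\prod_{v\in J}\frac{q^{\theta_v(\ell)}}{N}.
\end{equation}

(a) Comparing $V_\ell$ with $V_{\ell+1}$ shows that the charges in $V_\ell\setminus V_{\ell+1}$ sum to at most $\Delta(V_\ell)-\Delta(V_{\ell+1})$ for $\ell\ge1$. The charges outside $V_1$ are zero. Hence, by \eqref{eq:spread},
\[
\sum_v\chi_v\le\Delta(V_1)\le\sum_vw_v+\log_q\frac{\Lambda}{\Pr[C=c]}.
\]
Now take expectations.

(b) Fix a value $\xi$ of $\sigma$, and let the $V_\ell$ be the fixed sets that $\xi$ determines. Fix $J\subseteq V\setminus V_L$ and $a\in[N]^J$. For $0\le\ell<L$ let $J_\ell=J\cap(V_\ell\setminus V_{\ell+1})$. Let $\mathcal E_\ell$ be the event that $U_{J_\ell}=a_{J_\ell}$ and
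\[
\Pr[U_{J_\ell}=a_{J_\ell}\mid C,U_{V_{\ell+1}}]\le\big(q^{(\ell+1)/L}/N\big)^{|J_\ell|}.
\]
This event is determined by $(C,U_{V_\ell})$, and its probability given $(C,U_{V_{\ell+1}})$ is at most the right-hand side. By \eqref{eq:max}, the event $\{\sigma=\xi,\ U_J=a\}$ implies every $\mathcal E_\ell$. So, for each value $g$ of $(C,U_{V_L})$,
\[
\Pr[\sigma=\xi,\ U_J=a\mid g]\le\prod_{v\in J}q^{w'_v}/N.
\]
We may therefore take $\Lambda'=1/\Pr[\sigma=\xi\mid g]$. Its expectation is at most $\sum_\xi\sum_g\Pr[g]\le\Psi$.

(c) Fix $\xi$ again, and now let $g$ range over the values of $(C,U_P)$. Put
\[
\lambda=\Pr[\sigma=\xi]\,\Pr[\sigma=\xi\mid g]/\Lambda.
\]
As in (b), the reciprocal of each of these two probabilities has expectation at most $\Psi$. Jensen's inequality gives the bound on $\E\log(1/\lambda)$.

Take $J\subseteq P$ and $J^0,J^1\subseteq F$, with target values $a,a^0,a^1$. Let $f_b(g)=\Pr[\sigma=\xi,\ U_{J^b}=a^b\mid g]$, and let $\sum'$ denote the sum over those $g$ in which $U_J=a$. The factor $\lambda$ cancels the normalizations, so
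\begin{equation}\label{eq:pair}
\E\big[\lambda\,\ind\{U_J=a,\ U^0_{J^0}=a^0,\ U^1_{J^1}=a^1\}\ \big|\ \sigma=\xi\big]=\frac1\Lambda{\sum_g}'\Pr[g]f_0(g)f_1(g).
\end{equation}
If $f_b(g)>0$, then some $(u,c)$ of profile $\xi$ agrees with $g$ and $a^b$, and \eqref{eq:max} with $\ell=L+1$ gives $f_b(g)\le\prod_{v\in J^b}q^{2-w_v}/N$. On the other hand, \eqref{eq:spread} gives
\[
{\sum_g}'\Pr[g]f_b(g)\le\Pr[U_J=a,\ U_{J^b}=a^b]\le\Lambda\,(q/N)^{|J|}\prod_{v\in J^b}q^{w_v}/N.
\]
Together these show that $\sum'_g\Pr[g]f_b(g)^2\le\Lambda(q/N)^{|J|+2|J^b|}$. By the Cauchy--Schwarz inequality, \eqref{eq:pair} is at most $(q/N)^{|J|+|J^0|+|J^1|}$.
\end{proof}

\subsection{One step of the adversary}

Given a position at time $\tau\le r+j$, the adversary produces a random position at time $\tau+1$ as follows. The words speaker and listener refer to time $\tau$.

\begin{enumerate}
\item \emph{Refresh.} In the speaker's view, let $C$ be the next message, which is a function of $Z$. Cut each list into $B$ blocks of $Q_{\tau+1}$ entries, and let $T^a$ collect the $a$th blocks of all tracks. Apply Lemma~\ref{lem:refresh}, and choose the $a$ with the smallest expected distance. Replace the lists by $\widetilde T^a$, and spoil $k(v)$ whenever $\widetilde T^a_v\ne T^a_v$.

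\item \emph{Draw.} Let $V$ be the set of the speaker's labelled tracks. Use the profile of Lemma~\ref{lem:profile} if $\tau<r$, and the constant profile if $\tau\ge r$. Draw an outcome $\omega$ and an independent fair bit $b$. Append the value of $C$ to the transcript.

\item \emph{Extend the words.} For each $k$, let $v=v(k,b)$. If $v\in P$, then $k$ becomes plain with word $(p_k^b,U_v)$. If $v\in F$, then $k$ becomes forked with words $(p_k^b,U_v^0)$ and $(p_k^b,U_v^1)$. Otherwise, $k$ becomes plain with word $p_k^b$.

\item \emph{Update the speaker.} For $b'\in\{0,1\}$, condition the refreshed view on $(\sigma,C,U_P,U_F)$ being equal to the part $(\sigma,C,U_P,U_F^{b'})$ of the outcome. Keep only the tracks $v(k,b)$. Those in $P\cup F$ take their extended words and become unlabelled. Use $w'$ and $\Lambda'$ from Lemma~\ref{lem:profile}(b). This is view $b'$ of the next listener.

\item \emph{Update the listener.} Work in the listener's view $b$. Assign to each label appended in step 3 one half of the listener's list on its coordinate, giving different halves to the two labels of a fork. Let $W$ be the array of labels in these halves. It is uniform, and has at most $2n$ rows of length $Q_\tau/2\ge qB$.

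Given $(\sigma,b)$, the appended labels satisfy \eqref{eq:plant} by Lemma~\ref{lem:profile}(c). Lemma~\ref{lem:plant} gives a joint distribution of $(\omega,W,S)$. Extend it to the rest of the view, using the conditional distribution of the view given $W$, and then condition on the drawn value of $\omega$.

Each pointer selects an entry. Spoil its coordinate if the label of the entry is not the appended label. The payload of the entry supplies the label and the list of the track with the extended word, which gets weight $0$. Keep the tracks of the other coordinates with their weights, keep $\Lambda$, and cut all lists down to their first $Q_{\tau+1}$ entries. This is the view of the next speaker.
\end{enumerate}

We run these steps from the position of Lemma~\ref{lem:start} until time $r+j+1$. Let $e_\tau$ be the loss at time $\tau$.

\begin{lemma}\label{lem:step}
Each step produces a position, and every input in the support of a new view was in the support of an old view of the same player. At all times, $\E\Lambda\le\Psi$ for each of the three views, and $\E e_\tau=O(n\log L/L)$.
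\end{lemma}
\begin{proof}
In step 4, (V1) holds because we condition on $C$. Property (V2) holds because a sender announces the label and keeps the list. Property (V3) holds because $\widetilde T^a$ is independent of $(U,C)$, and (V4) is Lemma~\ref{lem:profile}(b). The weights depend only on $\sigma$, so they agree in the two views.

In step 5, (V1) is inherited, since the listener has sent nothing. On an unspoiled coordinate, the selected entry occurs in the real list, carries the appended label, and is the only entry that does. The letter therefore follows the extended word and holds the selected payload, which is clean. This gives (V2). The two entries selected in a fork are at different places in the list, so a fork with equal words is always spoiled.

The listener's old labels, payloads and other lists are independent of $W$, and conditionally independent of $(\omega,S)$ given $W$. They are therefore independent of $(\omega,W,S)$. Given $\omega$, the selected payloads are then uniform, and independent of each other and of the old labels and other lists. This gives (V3) and (V4).

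The claim about supports holds because each new input distribution is obtained by conditioning an old one. The bound on $\E\Lambda$ follows by induction from Lemma~\ref{lem:profile}(b).

Averaged over $\omega$, the conditioning in steps 4 and 5 leaves the distribution of the old spoiled sets unchanged. By Lemmas~\ref{lem:refresh}, \ref{lem:plant} and~\ref{lem:profile}(c), the expected increase in the loss from a given position is at most
\[
\sqrt{nH(C)/B}+\frac{2n+\log\Lambda+2\log\Psi}{L}.
\]
Here $H(C)\le\max(CC,n\log N)=O(nL^2)$ and $\E\log\Lambda\le\log\Psi=O(n\log L)$. There are $O(1)$ steps.
\end{proof}

\section{Lower Bounds for Interactive Protocols}\label{sec:lower}

\subsection{Progress made in one round}

The \emph{progress} of coordinate $k$ in a position is
\[
\phi_k=
\begin{cases}
\frac52\ell_k+2w & \text{if $k$ is plain and owned by the speaker},\\[2pt]
\frac52\ell_k+2w-\frac12 & \text{if $k$ is plain and owned by the listener},\\[2pt]
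\frac52\ell_k-1 & \text{if $k$ is forked},
\end{cases}
\]
where $w$ is the weight of the owner's track. Let $\Phi_\tau=\sum_k\phi_k$ at time $\tau$. To see where the constants come from, count $\log q$ bits per coordinate as one unit and a round as half a unit. A fast stage then costs $2+\frac12$ units and a slow stage costs $1+\frac32$.

\begin{lemma}\label{lem:progress}
$\E\Phi_r\le\E\Phi_{\tau_0}+(r-\tau_0)n/2+CC/\log q+o(n)$.
\end{lemma}
\begin{proof}
Consider a step at a time $\tau<r$. A coordinate owned by the listener gains exactly $\frac12$. Let $k$ be owned by the speaker, with word length $\ell$, and let $v=v(k,b)$. Its new progress is $\frac52\ell+\beta$, where
\[
\beta=
\begin{cases}
2\chi_v+\frac2L-\frac12 & \text{if } v\notin P\cup F,\text{ so that }\chi_v<1,\\[2pt]
\frac32 & \text{if } v\in F,\text{ so that }\chi_v=1,\\[2pt]
\frac52 & \text{if } v\in P,\text{ so that }\chi_v=2-w_v.
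\end{cases}
\]
In all three cases $\beta\le\chi_v+w_v+\frac12+\frac2L$. So if $k$ was plain, it gains at most $(\chi_v-w_v)+\frac12+\frac2L$.

If $k$ was forked, then $w_v=0$, and in all three cases $\beta\le2\chi_v-\frac12+\frac2L$. The gain $\beta+1$ is thus at most $2\chi_{v(k,b)}+\frac12+\frac2L$. The bit $b$ is independent of the charges, so the average of this bound over $b$ is $\chi_{v(k,0)}+\chi_{v(k,1)}+\frac12+\frac2L$.

Summing over $k$ and using Lemma~\ref{lem:profile}(a), the expected gain from a given position is at most
\[
\frac n2+\frac{2n}L+\frac{H(C)+\log\Lambda}{\log q}.
\]
Since $C$ lies in a prefix-free set, $H(C)$ is at most its expected length, and the lengths of the first $r$ messages sum to at most $CC$. Finally, $\E\log\Lambda/\log q=o(n)$ by Lemma~\ref{lem:step}.
\end{proof}

\subsection{Progress required for a correct output}

Call a coordinate \emph{late} if, at time $r$, either $\ell_k<j$, or $\ell_k=j$ and $k$ is forked.

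\begin{lemma}\label{lem:late}
The expected number of late coordinates is $o(n)$, and $\E\Phi_r\ge\frac52jn-o(n)$.
\end{lemma}
\begin{proof}
From time $r$ on, the adversary uses the constant profile. So at time $r+1$ all coordinates are plain and owned by the speaker, and each of the remaining $j$ steps extends every word. Let $p_{k,j}$ be the $j$th label of the final word of $k$, and let $n_{\mathrm{err}}$ be the number of $k$ with $p_{k,j}\ne\hat m_k$.

\emph{Correctness makes $n_{\mathrm{err}}$ small.} In the final position, sample independently from the speaker's view and from a uniformly chosen view of the listener. Let $E^*$ be the union of the two spoiled sets. By (V1), the simulation produces the final transcript on this pair of inputs, including the output $\hat m$. By (V2), both letters follow the final word on every coordinate outside $E^*$.

Suppose that $|E^*|\le n/\sqrt L$, and consider a stage $i$ with labels in $[N]$. Outside $E^*$, its message is one of $Q$ labels determined by the receiver's letter and the earlier messages. Conditioning on whether a uniform coordinate lies in $E^*$ gives
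\[
H_i(t)\le1+\log Q+L^{-1/2}\log N=h^*.
\]
For $\pi'$ we also have $H_1(t)=0$, by Lemmas~\ref{lem:start} and~\ref{lem:step}. The promise therefore holds, the output is correct, and $n_{\mathrm{err}}\le|E^*|$. By Markov's inequality and Lemma~\ref{lem:step},
\[
\E n_{\mathrm{err}}\le\E|E^*|+n\Pr\big[|E^*|>n/\sqrt L\big]=O(n\log L/\sqrt L)=o(n).
\]

\emph{Late coordinates with $\ell_k=j$.} At most $e_r$ of them have two equal words. In the step at time $r$, the bit $b$ is independent of $C=\hat m$. Each of the others therefore has $p_{k,j}\ne\hat m_k$ with probability at least $\frac12$. So there are at most $\E e_r+2\E n_{\mathrm{err}}=o(n)$ of these coordinates in expectation.

\emph{Late coordinates with $\ell_k<j$.} The speaker at time $r$ is the receiver of stage $j$, so these coordinates still have $\ell_k<j$ at time $r+1$. Their $j$th labels are drawn in later steps, when $\hat m$ is already part of the position and the speaker's labels form a vector $U\in[N]^n$. In one such step, let $\alpha$ be the number of $k$ with $U_k=\hat m_k$. By (V4),
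\[
\E\big[(1+N/q)^\alpha\big]=\sum_{J\subseteq[n]}(N/q)^{|J|}\Pr[U_J=\hat m_J]\le2^n\Lambda.
\]
Jensen's inequality and Lemma~\ref{lem:step} give $\E\alpha\le(n+\log\Psi)/\log(N/q)=o(n)$. Every coordinate of this kind is counted by $n_{\mathrm{err}}$ or by $\alpha$ in one of the $j$ steps, so there are $o(n)$ of them in expectation.

Finally, every coordinate has progress at least $-1$. One that is not late either has $\ell_k>j$, or has $\ell_k=j$ and is plain and owned by the speaker. In both cases its progress at time $r$ is at least $\frac52j$.
\end{proof}

\subsection{The trade-off between rounds and communication}

\begin{theorem}\label{thm:lower}
Let $j\ge1$, $1\le r<3j$ and $0<\epsilon<1$. There are a deterministic $j$-round protocol and a rate promise $\h$ with $|\h|>0$ such that, for every $n$, every $r$-round deterministic simulation satisfies:
\begin{itemize}
\item $CC\ge(2-s/j-\epsilon)\,n|\h|$ if $r=j+2s+1$ with $0\le s\le j-1$;
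\item $CC\ge(2-s/(j-1)-\epsilon)\,n|\h|$ if $r=j+2s+2$ with $0\le s\le j-2$;
\item $CC\ge n|\h|/\epsilon$ if $r\le j$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\kappa=2j/\epsilon$ and $L$ large. The promises of Section~\ref{sec:adv} have total rate at most $(1+o(1))j\log q$, so all three bounds hold if $CC>\kappa n\log q$. Otherwise the adversary is defined, and Lemmas~\ref{lem:progress} and~\ref{lem:late} give
\begin{equation}\label{eq:final}
\frac{CC}{n\log q}\ge\frac{5j}2-\frac{\E\Phi_{\tau_0}}n-\frac{r-\tau_0}2-o(1).
\end{equation}

If $r=j+2s+1$, we use $\pi$. Here $\tau_0=0$ and $\Phi_0=-n/2$, so the right-hand side of \eqref{eq:final} is $2j-s-o(1)$. The promise has total rate $(1+o(1))j\log q$.

If $r=j+2s+2$, then $j\ge2$ and we use $\pi'$. Here $\tau_0=2$ and $\Phi_2=2n$, so the right-hand side is $2(j-1)-s-o(1)$. The promise has total rate $(1+o(1))(j-1)\log q$.

If $r\le j$, we may add empty messages and assume that $r=j$. For $j\ge2$ we use $\pi'$. Words have length $1$ at time $2$, and so have length at most $j-1$ at time $j$. Every coordinate is then late, which contradicts Lemma~\ref{lem:late}. Hence $CC>\kappa n\log q$.

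For $j=r=1$, let Alice send $x\in[N]$, with $\mathcal Y=[N]^2$, $h_1=1$ and $\log N\ge1/\epsilon$. Any two sequences $x^n$ and $\bar x^n$ both satisfy the promise together with the input $y_k=(x_k,\bar x_k)$. The single message must therefore be Alice's and must determine $x^n$, so $CC\ge n\log N$.
\end{proof}

\begin{theorem}\label{thm:main}
For all $j,r\ge1$, the worst-case factor $\rho(j,r)$ for deterministic simulation of deterministic $j$-round protocols under a rate promise is given by \eqref{eq:rho}. In particular, $\rho(j,r)=1$ if and only if $r\ge3j$.
\end{theorem}
\begin{proof}
For $r<3j$, the lower bounds are those of Theorem~\ref{thm:lower}. To see that $\rho(j,r)\ge1$ for every $r$, let Alice send her input bit, let Bob's input and all later messages be constant, and take $\h=(1,0,\dots,0)$.

For the upper bounds we choose $G$ in Theorem~\ref{thm:upper}. If $r\ge3j$, take $G=[j]$. If $r=j+2s+1$, take the $s$ stages with the largest rates, so that $\sum_{i\in G}h_i\ge\frac sj|\h|$. If $r=j+2s+2$, take stage $1$ together with the $s$ other stages of largest rate, so that
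\[
\sum_{i\in G}h_i\ge h_1+\frac s{j-1}\big(|\h|-h_1\big)\ge\frac s{j-1}|\h|.\qedhere
\]
\end{proof}

\section{Conclusion}

The randomness in the round-preserving compression of Ref.~\cite{PT} cannot be removed, even when the protocol is deterministic and the players are told the rate of every message. Under that promise, a constant number of coins preserves the number of rounds at constant error and excess rate. With no coins, in the worst case over protocols, the players must double the rate to finish in $j+1$ rounds, or triple the rounds to keep the rate.

Our lower bounds use large alphabets, and the joint type of the bad input depends on the simulation. They do not settle whether $3j$ rounds are needed when the players are also given the joint type, or a close estimate of it as in Theorems 1 and 4 of Ref.~\cite{PT}. Another open problem is to find the corresponding trade-off for randomized simulations with a prescribed error exponent.

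\begin{thebibliography}{99}
\bibitem{PT} G. Padda and D. Touchette, ``Round-preserving asymptotic compression of prior-free interactive protocols,'' arXiv:2507.13464, 2025.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{Or1} A. Orlitsky, ``Worst-case interactive communication I: Two messages are almost optimal,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.
\bibitem{Or2} A. Orlitsky, ``Worst-case interactive communication II: Two messages are not optimal,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{Or3} A. Orlitsky, ``Interactive communication of balanced distributions and of correlated files,'' \emph{SIAM J. Discrete Math.}, vol. 6, 1993.
\bibitem{ZX} Z. Zhang and X.-G. Xia, ``Three messages are not optimal in worst case interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
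\bibitem{NOS} M. Naor, A. Orlitsky, and P. Shor, ``Three results on interactive communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{FKNN} T. Feder, E. Kushilevitz, M. Naor, and N. Nisan, ``Amortized communication complexity,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{OV} A. Orlitsky and K. Viswanathan, ``One-way communication and error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{CR} D. Chumbalov and A. Romashchenko, ``On the combinatorial version of the Slepian--Wolf problem,'' arXiv:1511.02899, 2015.
\bibitem{BR} M. Braverman and A. Rao, ``Information equals amortized communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Br} M. Braverman, ``Interactive information complexity,'' \emph{SIAM Review}, vol. 59, 2017.
\bibitem{BRWY} M. Braverman, A. Rao, O. Weinstein, and A. Yehudayoff, ``Direct product via round-preserving compression,'' in \emph{Proc. ICALP}, 2013.
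\bibitem{DDPT} L. Desruisseaux, S. Ducharme, G. Padda, and D. Touchette, ``Asymptotic compression of interactive quantum communication using type-constrained de Finetti reduction,'' arXiv:2606.24746, 2026.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{Proc. FOCS}, 2017.
\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, 2021.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, and J. Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol. 194, 2021.
\bibitem{MNSZ} E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, ``A second moment proof of the spread lemma,'' arXiv:2209.11347, 2022.
\bibitem{LMMPZ} S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, ``Lifting with sunflowers,'' in \emph{Proc. ITCS}, 2022.
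\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 57, 1998.
\bibitem{Ma} K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol. 24, 1996.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{Ne} I. Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol. 39, 1991.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:refresh}]
By independence,
\[
\sum_aI(T^a;U,C)\le I(T^1,\dots,T^B;U,C)=I(T^1,\dots,T^B;C\mid U)\le H(C).
\]
For each $a$ and each value of $(U,C)$, use Lemma~\ref{lem:marton} to couple the conditional distribution of $T^a$ with a uniform $\widetilde T^a$. Then $\widetilde T^a$ is uniform and independent of $(U,C)$. By concavity of the square root, $\E\,d_H(T^a,\widetilde T^a)\le\sqrt{nI(T^a;U,C)}$. Averaging over $a$ and using concavity again gives the result.
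\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Take independently a copy $\omega^*$ of $\omega$ with vector $A^*$, a uniform array $W$, and uniform pointers $S^*\in[R]^I$. Let $\widetilde W$ be $W$ with each entry $(v,S^*_v)$ overwritten by $A^*_v$. For $s\in[R]^I$, write $\widetilde W_s=(\widetilde W_{v,s_v})_{v\in I}$.

Given $\widetilde W$, draw $(\omega,S)$ from the conditional distribution of $(\omega^*,S^*)$, independently of everything else. Then $\omega$ has the required distribution, and its vector is $A=\widetilde W_S$. Put $J(s)=\{v:s_v=S^*_v\}$. For $v\notin J(S)$ we have $A_v=W_{v,S_v}$, so it is enough to bound $\E|J(S)|$.

Let $\mu$ be the distribution of $\omega$. The density of $\widetilde W$ with respect to the uniform distribution is
\[
\Gamma(\widetilde W)=\sum_{s}\sum_{\omega'}R^{-|I|}N^{|I|}\mu(\omega')\,\ind\{\widetilde W_s=A(\omega')\}.
\]
The conditional probability that $(\omega,S)=(\omega',s)$ is the corresponding term divided by $\Gamma(\widetilde W)$. Hence
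\[
\E\big[\Gamma(\widetilde W)\lambda(\omega)B^{|J(S)|}\big]
=\E\sum_sR^{-|I|}B^{|J(s)|}\sum_{\omega'}N^{|I|}\mu(\omega')\lambda(\omega')\,\ind\{\widetilde W_s=A(\omega')\}.
\]
Given $(\omega^*,S^*)$, the vector $\widetilde W_s$ equals $A^*$ on $J(s)$ and is uniform elsewhere. By \eqref{eq:plant}, the conditional expectation of the inner sum is at most $q^{|J(s)|}$. The whole expression is therefore at most $(1-1/R+qB/R)^{|I|}\le2^{|I|}$. Jensen's inequality gives
\[
\E\log\Gamma(\widetilde W)+\E\log\lambda+\E|J(S)|\log B\le|I|.
\]
The first term is a relative entropy and so is nonnegative, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
(a) A random function into $[K^2]$ fails to be injective on a given member with probability at most $\frac12$. So $a$ independent functions all fail on it with probability at most $2^{-a}$. Take a union bound over $\mathcal F$.

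(b) Let $\ell=a+\lceil\log K\rceil+1$. For a random function into $[K]$, a given fibre contains at least $\ell$ points of a given member with probability at most $\binom K\ell K^{-\ell}\le1/\ell!\le2^{1-\ell}$. There are fewer than $2^aK\le2^{\ell-1}$ pairs of a fibre and a member.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
In both constructions the listener's two views are the same.

For $\pi$, give each player a uniform input, let $U$ and $T$ be the actual labels and lists, and spoil the coordinates whose letter is not clean. The loss is at most $2n/Q$.

For $\pi'$, proceed as follows.
\begin{enumerate}
\item Let Alice's input $(U,T)$ be uniform, and let $C_1$ be her first message. Refresh her lists as in step 1 of the adversary. Spoil the coordinates where the refreshed list differs from the chosen block, or where $T_k$ is not clean.
\item Draw a value $c_1$ of $C_1$, and independent samples $u^1,\dots,u^B$ from the distribution of $U$ given $C_1=c_1$.
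\item Give Bob the input whose $k$th letter has the entries $(u_k^a,Y_k^a)$ for $a\in[B]$, with independent uniform payloads $Y_k^a\in\mathcal S_2$. Let $C_2$ be his reply to $c_1$. Apply Lemma~\ref{lem:refresh} to $Y^1,\dots,Y^B$ and $C_2$, obtaining uniform variables $\widetilde Y^a$, each independent of $C_2$.
\item Draw a value $c_2$ of $C_2$ and an independent uniform $a\in[B]$. The transcript is $(c_1,c_2)$, and the word of coordinate $k$ is $(u_k^a)$.
\end{enumerate}
Alice's view is the distribution of step 1 conditioned on $(C_1,U)=(c_1,u^a)$. It has no labelled tracks. Bob's view is the distribution of step 3 conditioned on $C_2=c_2$, with the label and list of coordinate $k$ taken from $\widetilde Y^a_k$. In his view, $k$ is spoiled if $\widetilde Y_k^a\ne Y_k^a$, if $Y_k^a$ is not clean, or if $u_k^{a'}=u_k^a$ for some $a'\ne a$. All lists are cut down to $Q_2$ entries.

Properties (V1)--(V4) hold by construction, with zero weights and $\Lambda=1$. On every coordinate, spoiled or not, Alice's label is the label of Bob's $a$th entry. Hence $H_1(t)=0$.

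The pair $(c_1,u^a)$ is distributed as $(C_1,U)$. So the two refreshes and the letters that are not clean contribute at most $2\sqrt{n\,CC/B}+2n/Q$ to the expected loss.

It remains to count repeated labels. Let $\eta_k=\max_u\Pr[U_k=u\mid C_1]$, so that $\Pr[u_k^a=u_k^{a'}]\le\E\eta_k$ for $a\ne a'$. A distribution on $[N']$ with an atom of mass $\eta$ has entropy at most $1+(1-\eta)\log N'$. Therefore
\[
\sum_k\E\eta_k\le\frac{n+\sum_kI(U_k;C_1)}{\log N'}\le\frac{n+CC}{B^2},
\]
where we used the independence of the $U_k$. A union bound over $a'$ shows that repeated labels contribute at most $(n+CC)/B$. Since $CC=O(nL^2)$ and $B=2^L$, the expected loss is $O(n/L)$.
\end{proof}

\end{document}
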